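\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[small,compact]{titlesec}
\usepackage[ruled,linesnumbered]{algorithm2e}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sum-Based Hierarchical Smoothing on Arbitrary DAGs\\ in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{Sum-Based Hierarchical Smoothing} problem of Benabbas, Lee, Oren and Ye, each vertex of a directed acyclic graph carries a target value. One looks for the closest assignment, in the $\ell_p$-norm, that gives every vertex at least the sum of the values of its children. They solved the $\ell_1$ case on trees. Among the questions they left open were general DAGs (even approximately), the $\ell_2$-norm, and the variant with averages in place of sums.

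We give one approximation scheme that covers all three. For every DAG of size $m$, all non-negative edge coefficients and every $1\le p\le\infty$, it finds a $(1+\epsilon)$-approximate solution in deterministic time $\widetilde O(m/\epsilon^2)$. The constraints hold exactly, and the error is relative to the optimal distance. The running time does not depend on the depth of the graph, on its number of paths, or on the coefficients. The algorithm consists of top-down and bottom-up passes over the graph.

The method extends to separable convex losses and to graphs with cycles. Fitting a vector under the constraints $Lx\ge0$, for any nonsingular M-matrix $L$, reduces to $\widetilde O(1/\epsilon^2)$ linear systems in principal submatrices of $L$ and $L^\top$. In contrast, solving the $\ell_1$ problem to high accuracy is as hard as general linear programming, already on two layers.
\end{abstract}

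\section{Introduction}

Scores attached to the topics of a taxonomy are usually estimated one topic at a time, and so they contradict each other. A classifier may find a query more relevant to the subtopics of \emph{sports}, taken together, than to \emph{sports} itself. Benabbas, Lee, Oren and Ye~\cite{bloy} proposed to repair such scores afterwards, changing them as little as possible.

Their main algorithm needs the taxonomy to be a tree, and many taxonomies are not. The topic \emph{sports medicine} belongs under both \emph{sports} and \emph{health}. Lowering its score helps with two constraints at once, so the best repair in one branch depends on what is done in the other. In a deep hierarchy these dependencies run along exponentially many paths.

The \emph{Sum-Based Hierarchical Smoothing} problem (SBHSP) is the following. We are given a directed acyclic graph (DAG) and a vector $a\ge0$ of \emph{target values}. We want \emph{assigned values} $x$ that solve
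\begin{equation}\label{eq:sbhsp}
\min\ \|x-a\|_p\qquad\text{subject to}\qquad x_v\ \ge\sum_{w\in C(v)}A_{vw}\,x_w\quad\text{for every vertex }v,
\end{equation}
where $C(v)$ is the set of children of $v$. At a leaf the constraint reads $x_v\ge0$. In~\cite{bloy} all coefficients $A_{vw}$ equal $1$. We allow any non-negative coefficients, which also covers averages and weighted norms.

Problem~\eqref{eq:sbhsp} is convex, so the question is one of speed. The concluding section of~\cite{bloy} asks for a combinatorial algorithm on general DAGs, and notes that its techniques do not seem to give even a fast approximation there. It also asks about the $\ell_2$-norm and about averages.

The difficulty is that the error has to be small compared with the optimal distance $\OPT$. When the scores are nearly consistent, $\OPT$ is far smaller than $\|a\|_p$. Written in terms of the corrections $x-a$, the problem has variables, coefficients and right-hand sides of both signs, so the fast solvers for packing and covering programs do not apply. Written in terms of the slacks of the constraints, it has non-negative data, but then a relative error $\epsilon$ in $x$ costs $\epsilon\|a\|_p$ in the objective.

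\paragraph{Contributions:} Our main result (Theorem~\ref{thm:main}) is a deterministic algorithm for~\eqref{eq:sbhsp} on every DAG and for every $1\le p\le\infty$. On a graph with $n$ vertices and size $m$, it returns a feasible $x$ with
\[
\|x-a\|_p\le(1+\epsilon)\,\OPT+\delta\|a\|_\infty
\qquad\text{in time}\qquad
O\Big(\frac{m}{\epsilon^{2}}\log^6\frac{n}{\epsilon\delta}\Big).
\]
For the problem of~\cite{bloy} with integer targets, the additive term can be dropped (Corollary~\ref{cor:int}). To our knowledge, no subquadratic approximation scheme was known on general sparse DAGs for any fixed finite $p$.

Second, we remove acyclicity and allow general separable convex losses (Theorem~\ref{thm:cyclic}). If $A\ge0$ has spectral radius less than $1$, then fitting under the constraints $x\ge Ax$ reduces to $\widetilde O(1/\epsilon^2)$ M-matrix linear systems, each of which can be solved in almost linear time. One special case is $\ell_p$ regression onto the non-negative superharmonic functions of an undirected graph with a boundary.

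Third, a short reduction explains why we settle for approximation (Theorem~\ref{thm:hard}). If the dependence on $1/\epsilon$ could be made polylogarithmic, even for $\ell_1$ on two layers, then general linear programs could be solved to high accuracy in nearly linear time.

The algorithm keeps an idea of~\cite{bloy}: start from an assignment that is too high and push the excess down. We push along all profitable routes at once, with step lengths that double. The set of vertices taking part can only shrink, and so a logarithmic number of passes reaches a point where no push helps. On a DAG such a point need not be optimal. However, either it has at most half the excess we started with, or it provides a lower bound for a reweighted loss. This gives a logarithmic approximation together with a certificate, and multiplicative weights improves the factor to $1+\epsilon$.

\paragraph{Organization:} Section~\ref{sec:previous} reviews earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:approach} describes and analyzes the push procedure. Section~\ref{sec:alg} builds the full algorithm from it, and Section~\ref{sec:conclusion} lists open problems. Graphs with cycles are treated in Appendix~\ref{sec:cyclic}, and the hardness of high accuracy in Appendix~\ref{sec:hard}.

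\section{Previous Work}\label{sec:previous}

Benabbas et al.~\cite{bloy} gave an exact $O(n^2)$ algorithm for $\ell_1$ on trees, a binary search for $\ell_\infty$ on DAGs, and hardness results for integral assignments. They also observed that $\ell_1$ on a bilayer graph is a covering program with upper bounds on the variables, and applied Fleischer's scheme~\cite{fle} to it. Young's later solver~\cite{you14} handles such programs in time $\widetilde O(m/\epsilon^2)$. We obtain the same bound, up to logarithms, for any number of layers and any $p$. For general DAGs we know only of general-purpose methods, such as the linear programming algorithm of~\cite{cls}, whose time bound is at least quadratic in $n$. The statistics of the $\ell_2$ problem on trees are studied by Chatterjee and Lafferty~\cite{cl} and by Wang~\cite{wan}.

The closest relative of SBHSP is \emph{Isotonic regression}, where a vertex must dominate each child separately. On DAGs, Kyng, Rao and Sachdeva~\cite{krs} solved it in time $\widetilde O(m^{3/2})$ for all $\ell_p$-norms, and Chen et al.~\cite{ckl} in almost linear time. These algorithms use the fact that each constraint has two variables, which makes the dual a network flow problem. Sum constraints on a DAG do not have this structure.

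Problems with M-matrices form another line of work. Ahmadinejad et al.~\cite{ajss} solve M-matrix linear systems in almost linear time. Chen, Peng and Wang~\cite{cpw} and Vladu~\cite{vla} minimize, over the non-negative orthant, a quadratic whose Hessian is a Laplacian or a symmetric M-matrix. In our problem the M-matrix $L=I-A$ appears in the constraints. The dual of the $\ell_2$ case has Hessian $LL^\top$, which in general is not an M-matrix.

We borrow several ideas. Raising all profitable variables together by a multiplicative step comes from the positive linear programming algorithms of Luby and Nisan~\cite{ln} and Young~\cite{you01}. The logarithmic loss in Lemma~\ref{lem:trim} arises as it does for greedy covering~\cite{wol}. Boosting a crude approximation that comes with a dual certificate is the approach of Sherman~\cite{she} and Zuzic~\cite{zuz} to transshipment, and our outer loop is the standard multiplicative weights method~\cite{ahk}. The facts in Lemma~\ref{lem:basic} are classical. See Cottle and Veinott~\cite{cv} for least elements of polyhedra, and Levine and Peres~\cite{lp} for equation~\eqref{eq:pressure} in the setting of the divisible sandpile.

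\section{Preliminaries}\label{sec:prelim}

Let $V$ be a set of $n\ge2$ vertices and let $A\in\R_{\ge0}^{V\times V}$. We call $w$ a \emph{child} of $v$, and $v$ a \emph{parent} of $w$, if $A_{vw}>0$. The \emph{size} $m$ is $n$ plus the number of non-zero entries of $A$. We assume throughout that the spectral radius of $A$ is less than $1$. On a DAG it is $0$. Put
\[
L=I-A,\qquad G=L^{-1}=I+A+A^2+\cdots .
\]
Inequalities, minima and positive parts $(\cdot)_+$ of vectors are taken coordinatewise. A vector $x$ is \emph{feasible} if $Lx\ge0$, and $Lx$ is its \emph{slack}. Feasible vectors are non-negative, since $x=G(Lx)$. For $S\subseteq V$, let $G_S$ be the matrix $\sum_{i\ge0}(A_{SS})^i=(I-A_{SS})^{-1}$, padded with zeros outside $S\times S$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item If $x$ and $y$ are feasible, so is $\min(x,y)$.
\item If $S\subseteq S'$, then $0\le G_S\le G_{S'}$. If $s\ge0$, then $LG_Ss\le s$, with equality on $S$.
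\item For every $g\in\R^V$ the equation
\begin{equation}\label{eq:pressure}
\alpha=(g+A^\top\alpha)_+
\end{equation}
has a unique solution $\alpha=\alpha(g)$. It is non-decreasing in $g$, and it is the least vector $\beta\ge0$ with $L^\top\beta\ge g$. Moreover $g\le L^\top\alpha\le g_+$, and $(L^\top\alpha)_v=g_v$ whenever $\alpha_v>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, $A\min(x,y)\le\min(Ax,Ay)\le\min(x,y)$.

For the second, the entries of $G_S$ are sums of non-negative weights of walks inside $S$, so they grow with $S$. The vector $h=G_Ss\ge0$ satisfies $Lh=s$ on $S$. Outside $S$ it vanishes, so there $Lh=-Ah\le0$.

For the third, the map $\Phi(\beta)=(g+A^\top\beta)_+$ satisfies $|\Phi(\beta)-\Phi(\beta')|\le A^\top|\beta-\beta'|$. As $\sum_iA^i$ converges, the iterates of $\Phi$ converge from any start to a unique fixed point $\alpha$. Since $\Phi$ is monotone in $\beta$ and in $g$, the fixed point is monotone in $g$. If $\beta\ge0$ and $L^\top\beta\ge g$, then $\Phi(\beta)\le\beta$, so the iterates from $\beta$ decrease and $\alpha\le\beta$. Finally, if $\alpha_v>0$ then~\eqref{eq:pressure} says that $(L^\top\alpha)_v=g_v$. If $\alpha_v=0$ it says that $g_v\le-(A^\top\alpha)_v=(L^\top\alpha)_v\le0$.
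\end{proof}

We call $\alpha(g)$ the \emph{pressure} of $g$. A \emph{pass} consists of computing one pressure, one product $G_Ss$, and $O(m)$ further operations. On a DAG a pass takes $O(m)$ time. Equation~\eqref{eq:pressure} is evaluated top-down. The vector $h=G_Ss$ is evaluated bottom-up, by $h_v=s_v+(Ah)_v$ for $v\in S$ and $h_v=0$ otherwise.

A \emph{$\Lambda$-Lipschitz loss with targets} $a\ge0$ is a function $f(x)=\sum_vf_v(x_v)$ in which each $f_v:\R\to\R_{\ge0}$ is convex and $\Lambda$-Lipschitz, and $f_v(a_v)=0$. We fix one subgradient $f_v'(r)$ at each $r\in\R$. Any such choice is non-decreasing in $r$. We write $f'(x)$ for the vector with entries $f_v'(x_v)$. Running times count arithmetic operations and comparisons, and an evaluation of $f_v$ or $f_v'$ counts as one operation. The notation $\widetilde O$ hides polylogarithmic factors, which the theorems spell out.

\section{The Algorithmic Approach}\label{sec:approach}

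A first attempt is to imitate the tree algorithm of~\cite{bloy}, and lower values for as long as this does not hurt. Take two parents and three leaves, all with target $1$. Each parent has a private leaf, and the third leaf is shared. Set the private leaves to $0$ and keep all other vertices at their targets. This is optimal in $\ell_1$ for each parent and its children taken alone, and no further decrease helps. Yet it costs $2$, while lowering only the shared leaf costs $1$. We return to this problem in Section~\ref{sec:alg}. Here we show how to reach quickly a point where no decrease helps.

Let $\psi$ be a loss and let $z$ be the current point. Lowering $z_v$ gains $\psi_v'(z_v)$ per unit at $v$ itself. It also makes room at each parent, which can use the room if that is profitable. The total gain per unit, when positive, is thus the pressure $\alpha(\psi'(z))_v$. Let $S$ be the set of vertices with positive pressure, and let $s$ be the initial slack. Moving in the direction $-G_Ss$ uses up the slack of all vertices in $S$ at the same relative rate, and leaves the other values alone.

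The set $S$ may change many times along the way, and we cannot afford to stop at every change. Instead we fix $J\ge1$ and use the step lengths
\[
\tau_0=2^{-J},\qquad \tau_j=2^{\,j-1-J}\quad(1\le j\le J).
\]
They add up to $1$, and each one after the first equals the sum of all earlier ones. These steps overshoot, which we correct by going back halfway at the end. The procedure is Algorithm~\ref{alg:sweep}.

\begin{algorithm}[ht]
\KwIn{A feasible $x$, a loss $\psi$, an integer $J\ge1$}
$s\leftarrow Lx$, \quad $z^0\leftarrow(1-\tau_0)x$\;
\For{$j\leftarrow1$ \KwTo $J$}{
  $S_j\leftarrow\{v:\alpha(\psi'(z^{j-1}))_v>0\}$\;
  $z^j\leftarrow z^{j-1}-\tau_jG_{S_j}s$\;
}
$z\leftarrow z^J$, \quad $x'\leftarrow(x+z)/2$, \quad $q\leftarrow L^\top\alpha(\psi'(z))$\;
\Return{$(x',z,q)$}\;
\caption{Push-Sweep}\label{alg:sweep}
\end{algorithm}

\begin{thm}\label{thm:sweep}
Let $\psi$ be a $\Lambda$-Lipschitz loss. Algorithm~\ref{alg:sweep} makes $J+1$ passes, and its output has the following properties.
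\begin{enumerate}
\item $z$ and $x'$ are feasible, and $z\le x'\le x$.
\item $\psi(x')\le\psi(x)+2^{-J-1}\Lambda\|x\|_1$.
\item $\psi'(z)\le q\le\psi'(z)_+$.
\item $\ip{q}{y-z}\ge0$ for every feasible $y$.
\end{enumerate}
\end{thm}

The last two properties imply that no feasible $y\le z$ has a smaller loss than $z$. The proof rests on a property of doubling steps over shrinking sets: the halfway point after a step is still above the point at which the slopes for that step were measured.

\begin{lemma}\label{lem:doubling}
Let $x\in\R^V$, $s\ge0$ and $V=S_0\supseteq S_1\supseteq\dots\supseteq S_J$. Put
\[
h^j=G_{S_j}s,\qquad z^j=x-\sum_{i=0}^j\tau_ih^i,\qquad \mu^j=\frac{x+z^j}2 .
\]
Then $\mu^j\ge z^{j-1}$ for $1\le j\le J$. Also $Lz^J\ge Lx-s$, with equality on $S_J$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}, $h^0\ge h^1\ge\dots\ge h^J\ge0$. Since $\tau_j=\sum_{i<j}\tau_i$,
\[
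2(\mu^j-z^{j-1})=(x-z^{j-1})-\tau_jh^j=\sum_{i<j}\tau_i(h^i-h^j)\ge0 .
\]
For every $i$ we have $Lh^i\le s$, with equality on $S_i\supseteq S_J$. The second claim follows because $\sum_i\tau_i=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
Write $g^j=\psi'(z^j)$ and $\alpha^j=\alpha(g^j)$. The vectors $z^j$ are non-increasing in $j$. Hence so are the $g^j$, and by Lemma~\ref{lem:basic} so are the $\alpha^j$. The sets $S_j$ therefore shrink. With $S_0=V$ we have $G_{S_0}s=x$, so the iterates are those of Lemma~\ref{lem:doubling}, and we use its notation. It gives $Lz\ge0$, with equality on $S_J$. This proves the first property.

For the second, fix $j\ge1$. We have $\mu^{j-1}-\mu^j=\frac12\tau_jh^j\ge0$, and $\psi'(\mu^j)\ge g^{j-1}$ because $\mu^j\ge z^{j-1}$. By convexity,
\begin{equation}\label{eq:descent}
\psi(\mu^{j-1})-\psi(\mu^j)\ \ge\ \frac{\tau_j}2\ip{\psi'(\mu^j)}{h^j}\ \ge\ \frac{\tau_j}2\ip{g^{j-1}}{h^j}\ =\ \frac{\tau_j}2\ip{\alpha^{j-1}}{Lh^j}.
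\end{equation}
The equality holds because $h^j$ is supported on $S_j$, where $g^{j-1}=L^\top\alpha^{j-1}$. The vector $\alpha^{j-1}$ is also supported on $S_j$, where $Lh^j=s\ge0$. So the right side of~\eqref{eq:descent} is non-negative. Hence $\psi(x')=\psi(\mu^J)\le\psi(\mu^0)$, and it remains to note that $\mu^0=(1-2^{-J-1})x$.

The third property is part of Lemma~\ref{lem:basic}. The fourth is complementary slackness. As $\alpha^J\le\alpha^{J-1}$, the vector $\alpha^J$ is supported on $S_J$, where $Lz=0$. Thus $\ip{q}{y-z}=\ip{\alpha^J}{Ly-Lz}=\ip{\alpha^J}{Ly}\ge0$.
\end{proof}

\section{The Algorithm}\label{sec:alg}

We now turn Push-Sweep into an approximation scheme.

\begin{thm}\label{thm:main}
There is a deterministic algorithm that takes a DAG of size $m$ with non-negative coefficients, targets $a\ge0$, an exponent $1\le p\le\infty$, and $\epsilon,\delta\in(0,\frac12]$, and returns a feasible $x$ with
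\[
\|x-a\|_p\le(1+\epsilon)\min_{y\ \mathrm{feasible}}\|y-a\|_p+\delta\|a\|_\infty .
\]
It runs in time $O\big(m\epsilon^{-2}\log^6\frac n{\epsilon\delta}\big)$.
\end{thm}

Weighted norms need no separate treatment. To minimize $\|W(x-a)\|_p$ for a positive diagonal matrix $W$, apply the theorem to the coefficients $WAW^{-1}$ and the targets $Wa$.

We first solve a decision version, for a general loss and without assuming acyclicity.

\begin{thm}\label{thm:decision}
Let $f$ be a $\Lambda$-Lipschitz loss with targets $a$, let $\bar x\ge a$ be feasible, and put $\Gamma=2+\Lambda\|\bar x\|_1$. Given $B\in[0,1]$ and $\epsilon\in(0,\frac12]$, Algorithm~\ref{alg:main} either returns a feasible $x$ with $f(x)\le B+\epsilon$, or correctly reports that $f(y)>B$ for every feasible $y$. It makes $O(\epsilon^{-2}\log^4(\Gamma/\epsilon)\log n)$ passes.
\end{thm}

The algorithm splits the budget $B$ into \emph{allowances} $t_v\ge0$, and charges a vertex only for its loss beyond the allowance. We divide this charge into an \emph{excess} and a \emph{deficit}:
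\[
E(x)=\sum_{v:\,x_v>a_v}\big(f_v(x_v)-t_v\big)_+,\qquad
D(x)=\sum_{v:\,x_v<a_v}\big(f_v(x_v)-t_v\big)_+ .
\]
Both are $\Lambda$-Lipschitz losses. So is $\psi=\lambda E+D$ for $0<\lambda\le1$, and for it we use the subgradients
\begin{equation}\label{eq:subgrad}
\psi_v'(r)=\begin{cases}
0&\text{if } f_v(r)\le t_v,\\
\lambda f_v'(r)&\text{if } f_v(r)>t_v\text{ and }r>a_v,\\
f_v'(r)&\text{if } f_v(r)>t_v\text{ and }r<a_v.
\end{cases}
\end{equation}
In the second case $f_v'(r)>0$, and in the third $f_v'(r)<0$.

The procedure Trim starts at $\bar x$, which has no deficit, and repeatedly trades excess for deficit at the rate $\lambda$. If it gets stuck, it returns a vector $c$ that shows which vertices need a larger allowance. The outer loop moves the budget towards them and starts again. In the example of Section~\ref{sec:approach}, this is how budget can reach the shared leaf.

The parameters are as follows. Let $K$ be the least positive integer with $3K(7/8)^K\Gamma\le\epsilon$, and set
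\[
\gamma=\frac{\epsilon}{3K},\qquad \eta=\frac\gamma8,\qquad J=\lceil\log_2(\Gamma/\eta)\rceil,\qquad T=\lfloor\eta^{-2}\ln n\rfloor+1 .
\]
Both $K$ and $J$ are $O(\log(\Gamma/\epsilon))$.

\begin{algorithm}[ht]
\SetKwBlock{Begin}{begin}{end}
\KwIn{A loss $f$, a feasible $\bar x\ge a$, a budget $B\in[0,1]$, an accuracy $\epsilon$}
$\omega\leftarrow\one$\;
\For{$i\leftarrow1$ \KwTo $T$}{
  run Trim$(t)$ with $t=B\omega/\|\omega\|_1$\;
  \eIf{it returns an assignment $x$}{\Return{$x$}\;}{
    $\omega_v\leftarrow(1+\eta c_v)\,\omega_v$ for all $v$, where $c$ is the returned certificate\;}
}
report that every feasible vector has loss greater than $B$\;
\BlankLine
Trim(allowances $t$)\\
\Begin{
  $x\leftarrow\bar x$\;
  \While{$E(x)>\gamma$}{
    $\lambda\leftarrow\gamma/E(x)$\;
    $(x',z,q)\leftarrow$ Push-Sweep$(x,\lambda E+D,J)$\;
    \If{$E(z)>E(x)/2$}{
      $c_v\leftarrow q_v/f_v'(z_v)$ if $f_v(z_v)>t_v$, and $c_v\leftarrow0$ otherwise\;
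      \Return{the certificate $c$}\;
    }
    $x\leftarrow x'$\;
  }
  \Return{the assignment $x$}\;
}
\caption{Smooth}\label{alg:main}
\end{algorithm}

So that the analysis can be reused in Appendix~\ref{sec:cyclic}, we rely only on the following consequences of Theorem~\ref{thm:sweep}. They hold whenever $x$ is feasible and $\Lambda\|x\|_1\le\Gamma$.
\begin{align}
&x'\text{ is feasible},\qquad \Lambda\|x'-\tfrac12(x+z)\|_1\le\eta,\qquad \Lambda\|x'\|_1\le\Lambda\|x\|_1+\eta, \tag{P1}\label{P1}\\
&\psi(x')\le\psi(x)+\eta, \tag{P2}\label{P2}\\
&\psi'(z)\le q\le\psi'(z)_+, \tag{P3}\label{P3}\\
&\ip q{y-z}\ge-\eta\quad\text{for every feasible }y\le\bar x. \tag{P4}\label{P4}
\end{align}

\begin{lemma}\label{lem:trim}
Trim$(t)$ calls Push-Sweep at most $K$ times. If it returns an assignment $x$, then $x$ is feasible and $f(x)\le\|t\|_1+\epsilon$. If it returns a certificate $c$, then $c\in[0,1]^V$ and
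\begin{equation}\label{eq:cut}
\sum_vc_vf_v(y_v)\ \ge\ \ip ct+2\eta\qquad\text{for every feasible }y\le\bar x .
\end{equation}
\end{lemma}
\begin{proof}
At the start $D(\bar x)=0$ and $E(\bar x)\le\Lambda\|\bar x-a\|_1\le\Gamma$. Since $K\eta<1$, property~\eqref{P1} keeps $x$ feasible with $\Lambda\|x\|_1\le\Gamma$ throughout the first $K$ iterations.

Consider an iteration that replaces $x$ by $x'$. Then $E(z)\le E(x)/2$ and $\eta<E(x)/8$. By~\eqref{P1} and the convexity of $E$,
\[
E(x')\le\tfrac12E(x)+\tfrac12E(z)+\eta\le\tfrac78E(x).
\]
By~\eqref{P2} and the choice of $\lambda$,
\[
D(x')\le\lambda E(x')+D(x')\le\lambda E(x)+D(x)+\eta\le D(x)+2\gamma .
\]
As $(7/8)^K\Gamma\le\gamma$, the loop runs at most $K$ times. If it ends with an assignment, then
\[
f(x)\le\|t\|_1+E(x)+D(x)\le\|t\|_1+\gamma+2K\gamma\le\|t\|_1+\epsilon .
\]

Now suppose that a certificate is returned. We apply~\eqref{P3} to the three cases of~\eqref{eq:subgrad} at $r=z_v$. In the first case $q_v=0$ and $c_v=0$. In the second $q_v=\lambda f_v'(z_v)$, so $c_v=\lambda$. In the third $f_v'(z_v)\le q_v\le0$, so $c_v\in[0,1]$. In all cases $c_v\in[0,1]$ and $q_v=c_vf_v'(z_v)$. For feasible $y\le\bar x$, convexity and~\eqref{P4} give
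\begin{align*}
\sum_vc_vf_v(y_v)&\ge\sum_vc_vf_v(z_v)+\ip q{y-z}\\
&\ge\ip ct+\sum_vc_v\big(f_v(z_v)-t_v\big)_+-\eta\ \ge\ \ip ct+\lambda E(z)-\eta .
\end{align*}
Finally, $\lambda E(z)>\lambda E(x)/2=4\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decision}]
The allowances always add up to $B$, so a returned assignment is as claimed. The number of passes is at most $TK(J+1)$, which is within the stated bound.

Suppose that all $T$ calls return certificates $c^1,\dots,c^T$, and that some feasible $y$ has $f(y)\le B$. We may assume $y\le\bar x$. Indeed, $\min(y,\bar x)$ is feasible by Lemma~\ref{lem:basic}, and its loss is no larger, because $\bar x\ge a$ and $f_v$ is non-decreasing above $a_v$.

Let $\pi^i$ be the vector $\omega/\|\omega\|_1$ in round $i$, so that the allowances are $t^i=B\pi^i$. Round $i$ multiplies $\|\omega\|_1$ by $1+\eta\ip{c^i}{\pi^i}$. We compare the final $\omega_v$ with the final $\|\omega\|_1$, using $r-r^2\le\ln(1+r)\le r$ for $r\ge0$. This gives, for every $v$,
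\[
\sum_ic_v^i\ \le\ \sum_i\ip{c^i}{\pi^i}+\eta T+\frac{\ln n}\eta .
\]
Multiply by $f_v(y_v)\ge0$ and sum over $v$. Since $f(y)\le B\le1$,
\[
\sum_i\sum_vc_v^if_v(y_v)\ \le\ \sum_i\ip{c^i}{t^i}+\eta T+\frac{\ln n}\eta .
\]
By~\eqref{eq:cut} the left side is at least $\sum_i\ip{c^i}{t^i}+2\eta T$. Hence $T\le\eta^{-2}\ln n$, a contradiction.
\end{proof}

Two steps remain for Theorem~\ref{thm:main}. We must express the $\ell_p$-norm through a Lipschitz loss. We must also keep $\Gamma$ small, although on a deep DAG every feasible $\bar x\ge a$ may be exponentially large.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It is enough to prove the guarantee with $O(\epsilon)$ and $O(\delta)$ in place of $\epsilon$ and $\delta$. The case $a=0$ is trivial, so scale to $\|a\|_\infty=1$. Let $p_0=\lceil\epsilon^{-1}\ln n\rceil$. For $p>p_0$ the $\ell_p$ and $\ell_{p_0}$ norms differ by a factor of at most $n^{1/p_0}\le\exp(\epsilon)$, so we may assume $p\le p_0$. Let $x^*$ be optimal. Since $0$ is feasible, $\OPT\le n$, and therefore $\|x^*\|_1\le2n^2$.

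\emph{A small starting point.} Let $k=G^\top\one\ge\one$, which takes one top-down pass to compute. Let $y$ be column $v$ of $G$. On a DAG $y_v=1$, and $y_w=(Ay)_w$ for $w\ne v$. Induction from the leaves upward gives $x^*\ge x_v^*\,y$. Summing the coordinates, we get
\begin{equation}\label{eq:cap}
x_v^*\le b_v:=2n^2/k_v .
\end{equation}
Put $\hat a=\min(a,b)$ and $\bar x=G\hat a$. Then $\bar x$ is feasible, $\bar x\ge\hat a$, and $\|\bar x\|_1=\ip k{\hat a}\le2n^3$.

\emph{Testing a radius $R\ge\delta$.} Let $H(r)=r^p$ for $0\le r\le1$ and $H(r)=1+p(r-1)$ for $r>1$. Define $f_v(r)=H(|r-a_v|/R)$. This is a loss with $\Lambda=p/R$, and
\begin{equation}\label{eq:huber}
\|x-a\|_p\le R\ \Longrightarrow\ f(x)\le1,\qquad\qquad
f(x)\le1+\epsilon\ \Longrightarrow\ \|x-a\|_p\le(1+\epsilon)R .
\end{equation}
The first implication is immediate. For the second, convexity and $H(0)=0$ give $\sum_vH\big(\frac{|x_v-a_v|}{(1+\epsilon)R}\big)\le1$. All arguments in this sum must then lie in $[0,1]$, where $H(r)=r^p$.

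Next we move the targets to $\hat a$. If $a_v\le b_v$, let $\hat f_v=f_v$. Otherwise let
\[
\hat f_v(r)=f_v(\min(r,b_v))-f_v(b_v)+\Lambda(r-b_v)_+ .
\]
In the latter case $f_v$ is decreasing up to $b_v$. So $\hat f$ is a $\Lambda$-Lipschitz loss with targets $\hat a$. Let $F=\sum_{v:a_v>b_v}f_v(b_v)$. Then $f\le\hat f+F$ everywhere, and by~\eqref{eq:cap} equality holds at $x^*$.

If $F>1$ we reject $R$. Otherwise we run Algorithm~\ref{alg:main} on $\hat f$ and $\bar x$ with $B=1-F$, and reject $R$ if it returns no assignment. A rejection implies $f(x^*)>1$, and so $\OPT>R$ by~\eqref{eq:huber}. If an assignment $x$ is returned, then $f(x)\le1+\epsilon$, and so $\|x-a\|_p\le(1+\epsilon)R$.

\emph{Searching for the radius.} Let $R_i=\delta(1+\epsilon)^i$, for $i$ from $0$ up to the first index with $R_i\ge n$. The last radius cannot be rejected. If $R_0$ is accepted, we obtain $\|x-a\|_p\le2\delta$. Otherwise binary search finds a rejected $R_i$ such that $R_{i+1}$ is accepted. The assignment for $R_{i+1}$ satisfies $\|x-a\|_p\le(1+\epsilon)^2R_i\le(1+\epsilon)^2\OPT$.

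\emph{Running time.} Let $\ell=\log\frac n{\epsilon\delta}$. There are $O(\ell/\epsilon)$ radii, so the search makes $O(\ell)$ tests. In each test $\Gamma\le2+2n^3p_0/\delta$, so $\log(\Gamma/\epsilon)=O(\ell)$. By Theorem~\ref{thm:decision} a test makes $O(\epsilon^{-2}\ell^5)$ passes, and each pass takes $O(m)$ time.
\end{proof}

\begin{cor}\label{cor:int}
Consider SBHSP on a DAG with unit coefficients and integer targets in $[0,U]$. For every $1\le p\le\infty$, a feasible $x$ with $\|x-a\|_p\le(1+\epsilon)\OPT$ can be found in deterministic time $O(m\epsilon^{-2}\log^6(nU/\epsilon))$.
\end{cor}
\begin{proof}
If $a$ is feasible, return it. Otherwise $a$ violates some constraint by at least $1$. Then $\|x-a\|_1\ge1$ for every feasible $x$, and so $\OPT\ge1/n$. Apply Theorem~\ref{thm:main} with accuracy $\epsilon/2$ and $\delta=\epsilon/(2nU)$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}

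For any fixed accuracy, sum-based smoothing takes nearly linear time on every DAG and under every $\ell_p$-norm. The proof uses little about the graph beyond the non-negativity of $A$, which is why it extends to graphs with cycles.

We have not given an exact combinatorial algorithm for DAGs, and Appendix~\ref{sec:hard} shows that a nearly linear one would solve general linear programs equally fast. It would be interesting to lower the dependence on $\epsilon$ and the power of the logarithm, and to remove the dependence on $U$ in Corollary~\ref{cor:int}. Another direction is to let some vertices dominate the maximum of their children while others dominate the sum. The pressure then has a choice of routes, and our monotonicity argument no longer applies. Finally, our results concern real assignments only, and say nothing about the integral problem shown to be hard in~\cite{bloy}.

\appendix

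\section{Graphs with Cycles and General Losses}\label{sec:cyclic}

We now let $A\ge0$ be any matrix with spectral radius less than $1$. Up to a positive scalar, $L=I-A$ is then an arbitrary nonsingular M-matrix. We assume that a bound $\kappa$ on all row and column sums of $G$ is given. Since $G\ge I+A$, we have $\kappa\ge1$, and the same bound holds for $A$. It also holds for every $G_S$. A \emph{solve with error $\xi$} returns $G_Sr$ or $G_S^\top r$, for given $S$ and $r$, to within $\xi$ in each coordinate.

\begin{thm}\label{thm:cyclic}
Let $f$ be a $\Lambda$-Lipschitz loss with targets $a$, let $\epsilon,\delta\in(0,\frac12]$, and put $\ell=\log\frac{n\kappa}{\epsilon\delta}$. An exactly feasible $x$ with
\[
f(x)\le(1+\epsilon)\min_{y\ \mathrm{feasible}}f(y)+\delta\Lambda\|a\|_\infty
\]
can be found with $O(\epsilon^{-2}\ell^8)$ solves, each with error $2^{-O(\ell)}\|r\|_\infty$, and $O(m)$ further operations per solve. The same holds for the $\ell_p$ guarantee of Theorem~\ref{thm:main}. In both cases the total expected time can be made $m^{1+o(1)}\epsilon^{-2}\ell^{O(1)}$.
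\end{thm}

The time bound uses the following result of Ahmadinejad et al.~\cite[Theorems 2 and 5]{ajss}. Given $A$ and $\kappa$ as above and $\zeta>0$, a randomized algorithm builds, with high probability, an operator $P$ such that $\mathbb E\|r-LP(r)\|_2\le\zeta\|r\|_2$ for all $r$. Building and applying $P$ takes time $m^{1+o(1)}\log^{O(1)}(\kappa/\zeta)$. The result applies equally to $A_{SS}$ and to its transpose. The error of a solution is at most $\kappa$ times the norm of its residual, so we can check each solve and repeat it if necessary. The factor $m^{o(1)}$ comes from a black-box solver for diagonally dominant systems, for which~\cite{ckk} gives a nearly linear replacement.

For an example, take a connected unweighted undirected graph with a non-empty set of boundary vertices. Require $x_v\ge0$ on the boundary, and require every other $x_v$ to be at least the average over the neighbours of $v$. A row sum of $G$ is one plus an expected hitting time of the boundary, which is $O(n^3)$. So we may take $\kappa=O(n^4)$, and superharmonic regression has an almost linear time approximation scheme on every such graph.

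The proof has two parts. Pressures can no longer be evaluated top-down, and Push-Sweep has to tolerate errors. We first compute vectors $e$ and $e'$ with
\[
Le\ge\one,\qquad L^\top e'\ge\one,\qquad \one\le e,e'\le3\kappa\one .
\]
To get them, compute $G\one$ and $G^\top\one$ with error $1/(2+2\kappa)$ and double the results. Adding a small multiple of $e$ or $e'$ will repair small violations of constraints.

Equation~\eqref{eq:pressure} is an obstacle problem, whose symmetric case is treated in~\cite{cpw,vla}. The next lemma is only a tool here, and we claim no novelty for it. We derive it from Lemma~\ref{lem:doubling} to keep the paper self-contained.

\begin{lemma}\label{lem:pressure}
Let $\|g\|_\infty\le1$ and $0<\sigma\le\frac12$. Then $\alpha(g)$ can be computed to within $\sigma$ in each coordinate using $O(\log^2(\kappa/\sigma))$ solves with error $\xi=\sigma/(32\kappa^2)$.
\end{lemma}
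\begin{proof}
Write $\alpha=\alpha(g)$, and call $\beta$ \emph{admissible} if $\beta\ge0$ and $L^\top\beta\ge g$. Admissible vectors lie above $\alpha$, by Lemma~\ref{lem:basic}. Both $G^\top\one$ and $e'$ are admissible, so $\|\alpha\|_\infty\le\kappa$ and $\|e'-\alpha\|_\infty\le3\kappa$. Given an admissible $\beta$ with $\|\beta-\alpha\|_\infty\le3\kappa$, we find an admissible $\beta'$ with
\begin{equation}\label{eq:halving}
\|\beta'-\alpha\|_\infty\le\tfrac12\|\beta-\alpha\|_\infty+8\kappa^2\xi
\end{equation}
using $O(\log(\kappa/\sigma))$ solves. As $8\kappa^2\xi=\sigma/4$, the lemma follows by starting from $e'$ and repeating $O(\log(\kappa/\sigma))$ times.

Let $s=L^\top\beta-g\ge0$. Then $G^\top s=\beta-G^\top g\le5\kappa\one$. Use the step lengths $\tau_j$ for $J=\lceil\log_2(5\kappa/\xi)\rceil$. Put $S_0=V$ and
\[
z^j=\beta-\sum_{i\le j}\tau_iG_{S_i}^\top s,\qquad S_j=\{v\in S_{j-1}:\tilde z_v^{\,j-1}>\xi\}.
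\]
Here $\tilde z^j$ is the computed value of $z^j$, which is within $\xi$ of it. Let $z=z^J$ and $\mu=(\beta+z)/2$. Lemma~\ref{lem:doubling}, applied to $A^\top$, gives $L^\top z\ge g$ with equality on $S_J$. In particular $L^\top\mu\ge g$.

Fix $v$ and let $j$ be the last index with $v\in S_j$, so that $z_v=z_v^j$. If $j=0$, then $\mu_v\ge\beta_v-\xi\ge-\xi$. If $j\ge1$, then $\mu_v\ge z_v^{j-1}>0$ by Lemma~\ref{lem:doubling}. Hence $\mu\ge-\xi\one$. If $j<J$, then $\tilde z_v^j\le\xi$, and so $z_v\le2\xi$.

Let $d=(z-\alpha)_+$. Outside $S_J$ we have just seen that $d\le2\xi$. On $S_J$ we have $L^\top(z-\alpha)\le0$, so there $d\le A^\top d$. Thus $L^\top d\le2\xi\one$, and $d\le2\kappa\xi\one$.

Now set $\beta'=\frac12(\beta+\tilde z^J)+2\kappa\xi e'$. The first term is within $\xi/2$ of $\mu$. Therefore $\beta'\ge0$ and $L^\top\beta'\ge g-\frac12(1+\kappa)\xi\one+2\kappa\xi\one\ge g$. Finally,
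\[
0\le\beta'-\alpha\le\tfrac12(\beta-\alpha)+\big(\kappa\xi+\tfrac12\xi+6\kappa^2\xi\big)\one,
\]
which gives~\eqref{eq:halving}.
\end{proof}

\begin{lemma}\label{lem:inexact}
In the setting of Theorem~\ref{thm:decision}, rescale the variables so that $\Lambda=1$, and let $N=n\kappa\Gamma/\eta$. Given a $1$-Lipschitz loss $\psi$ and a feasible $x$ with $\|x\|_1\le\Gamma$, a triple $(x',z,q)$ satisfying \eqref{P1}--\eqref{P4} can be computed using $O(\log^3N)$ solves with error $N^{-O(1)}$.
\end{lemma}
\begin{proof}
Let $\xi=N^{-C}$ for a large constant $C$. We write $O^*(\xi)$ for a number, or a vector, whose norm is at most $\xi$ times a fixed power of $N$ that does not depend on $C$. All exact vectors below have norm bounded by such a power.

Let $s=Lx$ and $S_0=V$. We choose the sets $S_j$ one at a time, and let $h^j,z^j,\mu^j$ be the exact vectors that Lemma~\ref{lem:doubling} associates with them. Solves with error $\xi$ give $z^j$ to within $\xi$. Subtract $\xi\one$ from this estimate, and for $j\ge1$ take the minimum with the previous vector $\tilde z^{j-1}$. The resulting vectors $\tilde z^j$ are non-increasing in $j$ and satisfy
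\[
z^j-2\xi\one\le\tilde z^j\le z^j .
\]
Let $g^j=\psi'(\tilde z^j)$ and $\alpha^j=\alpha(g^j)$. These too are non-increasing in $j$. Use Lemma~\ref{lem:pressure} to compute $\tilde\alpha^j$ within $\xi$ of $\alpha^j$, and set
\[
S_j=\{v\in S_{j-1}:\tilde\alpha_v^{j-1}>\xi\}.
\]
Then $\alpha^{j-1}>0$ on $S_j$. Outside $S_j$ we have $\alpha^{j-1}\le2\xi$, because this held when the vertex was removed and pressures do not increase.

We return $z=\tilde z^J$ and $x'=\frac12(x+z)+2\kappa\xi e$. For $q$ we return $L^\top\tilde\alpha^J$, with coordinate $v$ clipped to the interval $[g_v^J,(g_v^J)_+]$.

By Lemma~\ref{lem:doubling}, $z^J$ is feasible and $Lz^J=0$ on $S_J$. So $\mu^J$ is feasible and $0\le\mu^J\le x$. The vector $\frac12(x+z)$ is within $\xi$ of $\mu^J$, and hence $Lx'\ge(2\kappa-1-\kappa)\xi\one\ge0$. Also $x'=\mu^J+O^*(\xi)$. This gives~\eqref{P1}.

Since $\mu^j\ge z^{j-1}\ge\tilde z^{j-1}$, and $\alpha^{j-1}>0$ on $S_j$, inequality~\eqref{eq:descent} still holds. In $\ip{\alpha^{j-1}}{Lh^j}$, the vertices of $S_j$ contribute a non-negative amount and the others contribute $O^*(\xi)$. Summing over $j$, we get $\psi(x')\le\psi(\mu^0)+O^*(\xi)\le\psi(x)+\eta/2+O^*(\xi)$. This gives~\eqref{P2}.

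Property~\eqref{P3} holds by the clipping. By Lemma~\ref{lem:basic}, $L^\top\alpha^J$ lies in the box to which we clip, so $q=L^\top\alpha^J+O^*(\xi)$. For feasible $y\le\bar x$,
\[
\ip q{y-z}=\ip{\alpha^J}{Ly}-\ip{\alpha^J}{Lz^J}+O^*(\xi).
\]
The first term is non-negative. The second is $O^*(\xi)$, because $Lz^J=0$ on $S_J$ and $\alpha^J\le2\xi$ elsewhere. This gives~\eqref{P4}.

There are $J+1=O(\log N)$ pressures, and each costs $O(\log^2N)$ solves.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cyclic}]
Assume $a\ne0$. The vector $\bar x=\|a\|_\infty e$ is feasible, lies above $a$, and has $\|\bar x\|_1\le3n\kappa\|a\|_\infty$. The proof of Theorem~\ref{thm:decision} used Push-Sweep only through \eqref{P1}--\eqref{P4}, so we may replace it by Lemma~\ref{lem:inexact}.

The optimum is at most $f(0)\le n\Lambda\|a\|_\infty$. To test a value $R\ge\delta\Lambda\|a\|_\infty$, run Algorithm~\ref{alg:main} on the loss $f/R$ with $B=1$. It either shows that the optimum exceeds $R$, or returns $x$ with $f(x)\le(1+\epsilon)R$. We search for $R$ as in Theorem~\ref{thm:main}, with $\epsilon$ and $\delta$ reduced by constant factors. For the $\ell_p$-norm we instead use the loss in~\eqref{eq:huber}, again with this $\bar x$ and $B=1$.

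In both cases $\log N=O(\ell)$. There are $O(\ell)$ tests. Each makes at most $TK=O(\epsilon^{-2}\ell^4)$ sweeps, and each sweep costs $O(\ell^3)$ solves. All right-hand sides have norm $N^{O(1)}$, so relative error $2^{-O(\ell)}$ is enough.
\end{proof}

\begin{remark}
For the problem of~\cite{bloy}, the speed of our algorithm does not come from arithmetic on exponentially large numbers. With unit coefficients, the set $Z=\{v:k_v>2n^3/\delta\}$ is closed under taking children. By~\eqref{eq:cap}, with $\|a\|_\infty=1$, we have $x_v^*<\delta/n$ on $Z$. Setting $x^*$ to zero on $Z$ keeps it feasible and adds at most $\delta$ to its distance. So we may fix $x=0$ on $Z$ and delete these vertices. The remaining DAG has $\kappa\le2n^4/\delta$. All pressures and assignments are then polynomially bounded in $n/(\epsilon\delta)$, and by Lemma~\ref{lem:inexact} the passes need only inverse polynomial accuracy.
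\end{remark}

\section{Hardness of High Accuracy on Bilayer Graphs}\label{sec:hard}

We show that two layers can express any system of linear inequalities over a box. The reduction uses complemented variables, a standard device for positive linear programs. Related hardness results for packing programs are due to Trevisan and Xhafa~\cite{tx} and to Kyng, Wang and Zhang~\cite{kwz}.

\begin{thm}\label{thm:hard}
Let $Q$ be a matrix with $d$ columns and entries in $[-1,1]$. Suppose that $Qy\le b$ has a solution $y\in[0,1]^d$. In time linear in the sparse size of this system, one can build a bilayer instance of~\eqref{eq:sbhsp} with $p=1$ and the following property. For every $\epsilon\ge0$, any $(1+\epsilon)$-approximate solution yields, in linear time, a vector $y\in[0,1]^d$ with $Qy\le b+\epsilon d\,\one$. If $Q$ has entries in $\{-1,0,1\}$, the instance has unit coefficients.
\end{thm}
\begin{proof}
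Write $Q=Q^+-Q^-$ for the positive and negative parts. The instance has the following vertices.
\begin{itemize}
\item For each variable $i$, two leaves $i$ and $\bar\imath$, each with target $1$.
\item For each variable $i$, two parents with target $1$. Each has the children $i$ and $\bar\imath$, with unit coefficients.
\item For each row $j$, a parent with coefficient $Q_{ji}^+$ on $i$ and $Q_{ji}^-$ on $\bar\imath$. Its target is $a_j=b_j+\sum_iQ_{ji}^-$, which is non-negative because the system has a solution.
\end{itemize}
Given a solution $y$, set $x_i=y_i$ and $x_{\bar\imath}=1-y_i$, and keep all parents at their targets. This is feasible and costs $d$, so $\OPT\le d$.

Conversely, let $x$ be feasible, and put $\sigma_i=x_i+x_{\bar\imath}$. The four vertices of variable $i$ cost at least $(2-\sigma_i)+2(\sigma_i-1)_+=1+|\sigma_i-1|$. The vertex of row $j$ costs at least
\[
\nu_j=\Big(\sum_i\big(Q_{ji}^+x_i+Q_{ji}^-x_{\bar\imath}\big)-a_j\Big)_+ .
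\]
So if $x$ costs at most $(1+\epsilon)d$, then $\sum_i|\sigma_i-1|+\sum_j\nu_j\le\epsilon d$. Put $y_i=\min(x_i,1)$. Then $y_i\le x_i$ and $1-y_i\le x_{\bar\imath}+|\sigma_i-1|$. Hence for every row $j$,
\[
(Qy)_j-b_j=\sum_i\big(Q_{ji}^+y_i+Q_{ji}^-(1-y_i)\big)-a_j\le\nu_j+\sum_i|\sigma_i-1|\le\epsilon d.\qedhere
\]
\end{proof}

Any linear program with bounded variables can be brought to this form by shifting and scaling, with a binary search over the objective value. An algorithm for~\eqref{eq:sbhsp} with running time $m\log^{O(1)}(n/\epsilon)$ would therefore solve all such programs in nearly linear time, with polylogarithmic dependence on the accuracy.

\end{document}
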